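# Sharp Group Sizes for Infinite Nonparametric Mixtures without Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandermeulen and Scott proved that a mixture of $m$ arbitrary probability measures is identifiable from groups of $2m-1$ observations and determined by groups of $2m$. We show that the number of components can be replaced by the number of linear relations among them. The resulting bounds cover countable and continuous mixtures and need no completeness assumption. Suppose a mixing measure has $c$ independent square integrable relations of order $t$, and any $k$ of its components are linearly independent. Then it is $n$-identifiable if $2c+1\le(k-1)(n-2t)$, and $n$-determined if $c+1\le(k-1)(\lfloor n/2\rfloor-t)$. Both bounds are optimal for all values of the parameters. They rest on an exact reduction from an infinite mixture to its finite submixtures. For mixtures with infinitely many relations we prove an optimal Kruskal-type bound, in which components are replaced by cells that may each carry a continuous mixture.

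## 1. Introduction

A mixing measure is a probability measure $P$ on a space of probability measures. In the grouped sample model, a hidden measure $\mu$ is drawn from $P$ and one sees $n$ independent observations from $\mu$. The basic question is how large $n$ must be for the law of such a group to single out $P$ when nothing is assumed about the form of the hidden measures.

Vandermeulen and Scott [13] distinguish two versions of this question. A mixture is *$n$-identifiable* if no other mixture of at most the same complexity gives the same law. It is *$n$-determined* if no other mixture does so at all. They show that mixtures with $m$ components are $(2m-1)$-identifiable and $2m$-determined. These bounds say nothing when $m$ is infinite.

Our bounds count relations instead. Any mixing measure whose hidden measures satisfy $c$ independent linear relations is $(2c+3)$-identifiable and $(2c+4)$-determined. A mixture of $m\ge2$ measures has $c\le m-2$, so this contains the theorem of [13]. If the mixing measure has no atoms, three and four observations suffice for every finite $c$. Both statements are cases of one optimal pair of bounds. The reason behind them is that a mixture with finitely many relations can be ambiguous only on finitely many atoms. A second argument handles infinitely many relations.

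Sections 2 and 3 cover earlier work and definitions, and Section 4 states the results. Section 5 develops the Hilbert space tools used for the proofs in Section 6. Section 7 applies the results to location mixtures, and Section 8 discusses their scope.

## 2. Previous Work

Kruskal's theorem [8] gives identifiability of linearly independent components from three observations [1], and [13] gives determinedness from four. Vandermeulen and Saitenmacher [12] treat $m$ components of which any $k$ are independent. They prove $n$-identifiability when $2m-1\le(k-1)n$, and $n$-determinedness for even $n$ when $2m-2\le(k-1)(n-1)$.

Lovitz and Petrov [10] strengthen Kruskal's theorem through a splitting theorem for product tensors; Li and Liu [9] give related bounds for powers of linear forms. For finite mixtures our identifiability bound follows directly from [10], and our determinedness bound is a short deduction from it. We use [10] for exactly these steps.

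The closest work on infinite mixtures is that of Newman [11], who extends determinedness to general mixing laws under the name *rigidity* and considers completeness, that is, the absence of relations. We claim no novelty for the complete case $c=0$. It can be proved by the argument behind the flat extension theorem of Curto and Fialkow [3], from which we take the use of multiplication operators. Our subject is infinite mixtures that are not complete. To our knowledge the results for these are new.

Work on continuous latent variables commonly assumes that certain operators are injective [6]. Hu [5] relaxes this in structured multivariate models and raises the problem of a continuous Kruskal theorem. Theorem 4.6 gives a result of this kind for conditionally iid observations.

## 3. Problem Setup

Let $(\Omega,\mathcal F)$ be any measurable space. Let $\mathcal D$ be the set of probability measures on it, with the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(A)$. A *mixing measure* is a probability measure $P$ on $\mathcal D$. A group of size $n$ has law
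$$V_n(P)=\int\mu^{\times n}\,dP(\mu).$$
A *finite mixture* with $m$ components is a mixing measure $\sum_{i=1}^m w_i\delta_{\mu_i}$ with distinct $\mu_i$ and positive $w_i$. All function spaces are real.

**Definition 3.1.** A *relation of order $t$* is a function $h\in L^2(P)$ with $\int h(\mu)\mu^{\times t}\,dP(\mu)=0$. The *nullity* $c_t(P)\in\{0,1,\dots,\infty\}$ is the dimension of the space of these relations.

Relations of order zero are the functions with mean zero. Taking marginals shows that $c_t(P)$ is nonincreasing in $t$. For a finite mixture,
$$c_t(P)=m-\dim\operatorname{span}\{\mu_1^{\times t},\dots,\mu_m^{\times t}\}.$$

**Definition 3.2.** $P$ is *$n$-identifiable* if no mixing measure $Q\ne P$ satisfies both $V_n(Q)=V_n(P)$ and $c_{\lfloor n/2\rfloor}(Q)\le c_{\lfloor n/2\rfloor}(P)$.

**Definition 3.3.** $P$ is *$n$-determined* if no mixing measure $Q\ne P$ satisfies $V_n(Q)=V_n(P)$.

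The next lemma shows that Definition 3.2 is exactly the definition of [13] when $P$ is finite. Lemmas not proved in the text are proved in the appendix.

**Lemma 3.1.** A mixing measure $P$ is a finite mixture with $m$ components if and only if $\dim L^2(P)=m<\infty$. In that case, if $V_n(Q)=V_n(P)$, then $c_{\lfloor n/2\rfloor}(Q)\le c_{\lfloor n/2\rfloor}(P)$ holds if and only if $Q$ is a finite mixture with at most $m$ components.

Definition 3.3 allows more competitors than [13] does. Our lower bounds for finite mixtures use finite competitors, so they hold under either convention.

Write $P|_Z$ for the restriction of $P$ to a measurable set $Z$, and put $P_Z=P|_Z/P(Z)$ when $P(Z)>0$.

**Definition 3.4.** A *finite submixture* of $P$ is a measure $P_Z$ that is a finite mixture. The *components* of $P$ are the components of its finite submixtures. We call $P$ *$k$-independent* if every set of at most $k$ components is linearly independent.

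Every mixing measure is $2$-independent. An atomless mixing measure has no components, so it is $k$-independent for every $k$.

## 4. Main Results

Throughout, $n,t\ge1$, $c\ge0$ and $k\ge2$ are integers. We begin with identifiability.

**Theorem 4.1.** A $k$-independent mixing measure with $c_t(P)\le c$ is $n$-identifiable if
$$2c+1\le(k-1)(n-2t).\tag{1}$$

**Theorem 4.2.** Whenever (1) fails, there is a $k$-independent finite mixture with $c_t(P)=c$ that is not $n$-identifiable.

The corresponding results for determinedness are as follows.

**Theorem 4.3.** A $k$-independent mixing measure with $c_t(P)\le c$ is $n$-determined if
$$c+1\le(k-1)(\lfloor n/2\rfloor-t).\tag{2}$$

**Theorem 4.4.** Whenever (2) fails, there is a $k$-independent finite mixture with $c_t(P)=c$ that is not $n$-determined.

With $k=2$, the number $m$ in the bounds $2m-1$ and $2m$ is replaced by $\min_{t\ge1}(t+1+c_t(P))$. A $k$-independent mixture with $m\ge k$ components has $c_1\le m-k$. Hence the case $t=1$ contains the general and the linearly independent bounds of [13], as well as both bounds of [12].

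Taking $k$ large removes the dependence on $c$.

**Corollary 4.1.** Suppose $c_t(P)<\infty$ and every finite set of components of $P$ is linearly independent, as is the case when $P$ is atomless. Then $P$ is $(2t+1)$-identifiable and $(2t+2)$-determined. For each $t$, neither number can be lowered, even for atomless $P$.

The main step behind these bounds is an exact statement about each individual mixing measure.

**Theorem 4.5.** Suppose $c_t(P)<\infty$.

(a) For $n\ge2t+1$, $P$ is $n$-identifiable if and only if all its finite submixtures are.

(b) For $n\ge2t+2$, $P$ is $n$-determined if and only if all its finite submixtures are.

To allow infinitely many relations we use an $L^1$ form of the strong annihilation property from harmonic analysis [4].

**Definition 4.1.** A measurable set $A\subset\mathcal D$ is *stably independent* if there is $C<\infty$ such that every relation $h$ of order one satisfies
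$$\int_A|h|\,dP\le C\int_{A^c}|h|\,dP.$$

For a finite mixture this just says that the components in $A$ are linearly independent.

**Theorem 4.6.** Let $2\le k\le m$. Suppose $\mathcal D$ is partitioned into $m$ measurable cells, and the union of any $k$ cells is stably independent. Then $P$ is $n$-determined if $m\le(k-1)\lfloor n/2\rfloor$. Whenever this inequality fails, there is an atomless $P$ with such a partition that is not $n$-determined.

For $k=2$ this is the bound $2m$ again, but each cell may now carry infinitely many hidden measures.

The last two results concern the hypotheses. The first shows that Theorem 4.5 fails without finite nullity and that Theorem 4.6 fails without stability. The second shows that $L^2$ cannot be replaced by any smaller $L^p$ space in Definition 3.1.

**Theorem 4.7.** There is an atomless $P$ that is not $n$-determined for any $n$ and has the following property. For each $m\ge2$ there is a partition into $m$ cells such that no nonzero relation of order one is supported on $m-1$ of them.

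**Theorem 4.8.** On a countable sample space there is a $P$ that is not $n$-determined for any $n$, although $\int h(\mu)\mu\,dP(\mu)\ne0$ for every nonzero $h\in\bigcup_{p>2}L^p(P)$.

## 5. Polynomial Subspaces and Tensor Products

### 5.1 Overview of Polynomial Subspaces

Let $\mathcal L=\mathcal L_1$ be the span of the functions $\mu\mapsto\mu(A)$. It contains the constants. Let $\mathcal L_t$ be the span of the products of $t$ elements of $\mathcal L$, with $\mathcal L_0$ the constants. We call the elements of these spaces *polynomials*, and write $H_t(P)$ for the closure of $\mathcal L_t$ in $L^2(P)$.

A finite signed measure on a product space is determined by its values on rectangles. So $V_n(P)=V_n(Q)$ if and only if $P$ and $Q$ give the same integral to each element of $\mathcal L_n$. Likewise, the relations of order $t$ form the space $H_t(P)^\perp$.

Each $\ell\in\mathcal L$ is bounded. Multiplication by $\ell$ is therefore a bounded self-adjoint operator, and it maps $H_t(P)$ into $H_{t+1}(P)$.

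**Lemma 5.1.** (a) The polynomials are dense in $L^2(P)$, and their integrals determine $P$.

(b) If $V_{2s}(P)=V_{2s}(Q)$, the identity on $\mathcal L_s$ extends to a unitary map $H_s(P)\to H_s(Q)$. It takes $H_j(P)$ onto $H_j(Q)$ for each $j\le s$.

### 5.2 Some Results for Polynomial Subspaces

The following lemma drives Theorem 4.5. It does not assume that any nullity is finite.

**Lemma 5.2.** Let $N$ be a mixing measure with $\dim\big(H_{t+1}(N)/H_t(N)\big)<\infty$. Then for every $h\in H_{t+1}(N)^\perp$, the subspace $\mathcal Lh$ of $L^2(N)$ is finite dimensional.

*Proof.* Write $H_j=H_j(N)$. The products $\ell g$ with $\ell\in\mathcal L$ and $g\in\mathcal L_t$ span a dense subspace of $H_{t+1}$, so their images span the finite dimensional quotient by $H_t$. Choose such products with
$$H_{t+1}=H_t+\operatorname{span}\{\ell_1g_1,\dots,\ell_eg_e\},$$
and put
$$W=\{w\in\mathcal L: wg_a\in H_t\text{ for }a=1,\dots,e\}.$$
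This is the kernel of a linear map into $(H_{t+1}/H_t)^e$. Hence $\mathcal L=W\oplus W'$ with $W'$ finite dimensional.

For $w\in W$ we have $w\ell_ag_a=\ell_a(wg_a)\in H_{t+1}$, so $wH_{t+1}\subset H_{t+1}$. Since multiplication operators commute, also $wH_{t+2}\subset H_{t+2}$. Furthermore,
$$H_{t+2}=H_{t+1}+\operatorname{span}\{w'\ell_ag_a:w'\in W',\ a\le e\},$$
because the right side is closed and contains $\mathcal L_{t+2}$. Thus $G=H_{t+2}\cap H_{t+1}^\perp$ is finite dimensional. By self-adjointness it is invariant under $W$.

Diagonalize the commuting operators from $W$ on $G$. This gives distinct linear functionals $\lambda_1,\dots,\lambda_r$ on $W$, possibly none, with
$$G\subset K:=K_1\oplus\dots\oplus K_r,\qquad K_b=\{f\in L^2(N):wf=\lambda_b(w)f\text{ for all }w\in W\}.$$
The $K_b$ are closed and mutually orthogonal, so $K$ is closed. Every bounded operator that commutes with $W$ preserves $K$. This applies to multiplication by any $\ell\in\mathcal L$. It also applies to the orthogonal projection $\Pi$ onto $H_{t+1}^\perp$, since $W$ preserves $H_{t+1}$ and its orthogonal complement.

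Now $\ell H_{t+1}\subset H_{t+1}+G$, so $H_{t+1}+K$ is invariant under $\mathcal L$. It contains $1$, hence all polynomials, and is therefore dense. Its image under $\Pi$ is dense in $H_{t+1}^\perp$ and lies in $K$. So $H_{t+1}^\perp\subset K$.

Write $h=h_1+\dots+h_r$ with $h_b\in K_b$. Then $\mathcal Lh\subset\operatorname{span}\{h_1,\dots,h_r\}+W'h$. ∎

The next lemma tracks the nullity when a finite submixture is exchanged for another.

**Lemma 5.3.** Let $P_Z$ be a finite submixture with $m$ components. Let $Q'$ be a finite mixture with $l$ components and $V_{2s}(Q')=V_{2s}(P_Z)$. Put $Q=P|_{Z^c}+P(Z)Q'$. Then
$$c_s(Q)+m\le c_s(P)+l,$$
with equality if $Q'(Z)=1$.

Stable independence will be used through interpolation.

**Lemma 5.4.** If $A$ is stably independent, every bounded measurable function agrees on $A$ with a bounded element of $H_1(P)$.

### 5.3 Product Tensors

A *circuit* is a linearly dependent family whose proper subfamilies are independent. We quote two results of Lovitz and Petrov, numbered as in the arXiv version of [10]. Part (a) is their Corollary 10 applied to a circuit, and part (b) is their Theorem 2.

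**Lemma 5.5 ([10]).** Let $x_a=x_{a,1}\otimes\dots\otimes x_{a,p}$, $a\in I$, be finitely many nonzero product tensors, with $|I|\ge2$. For $S\subset I$ let $d_j(S)=\dim\operatorname{span}\{x_{a,j}:a\in S\}$.

(a) If $p\ge2$ and the $x_a$ form a circuit, then $|I|\ge2+\sum_j(d_j(I)-1)$.

(b) Suppose $p\ge3$ and $2|S|\le1+\sum_j(d_j(S)-1)$ whenever $|S|\ge2$. Then every expression of $\sum_ax_a$ as a sum of at most $|I|$ nonzero product tensors has the same terms, up to order.

If $E$ is a finite dimensional space of signed measures, the evaluations at sets span its dual. So $E^{\otimes n}$ embeds in the signed measures on $\Omega^n$, and we identify $\mu^{\otimes n}$ with $\mu^{\times n}$.

## 6. Proofs of Theorems

Throughout this section $s=\lfloor n/2\rfloor$. We prove the reduction first, since Theorems 4.1 and 4.3 depend on it.

*Proof of Theorem 4.5.* Suppose a finite submixture $P_Z$ has a competitor $Q'\ne P_Z$ with the same $V_n$. Then $Q=P|_{Z^c}+P(Z)Q'$ differs from $P$, and $V_n(Q)=V_n(P)$. If $Q'$ is finite with no more components than $P_Z$, Lemma 5.3 gives $c_s(Q)\le c_s(P)$. This proves "only if" in both parts.

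For the converse, let $Q\ne P$ satisfy $V_n(Q)=V_n(P)$. In part (a), assume also that $c_s(Q)\le c_s(P)$. Put $N=(P+Q)/2$, so that $V_n(N)=V_n(P)$. We first show that
$$\dim\big(H_{t+1}(N)/H_t(N)\big)<\infty.\tag{3}$$

In part (b) we have $n\ge2t+2$. By Lemma 5.1(b) this dimension equals $\dim(H_{t+1}(P)/H_t(P))$, which is at most $c_t(P)$.

In part (a) we have $s\ge t$, and Lemma 5.1(b) gives
$$c_t(Q)=c_s(Q)+\dim\big(H_s(Q)/H_t(Q)\big)\le c_s(P)+\dim\big(H_s(P)/H_t(P)\big)=c_t(P).$$
Since $P,Q\le2N$, the natural maps from $L^2(N)$ to $L^2(P)$ and $L^2(Q)$ are bounded. On $H_t(N)$ they are the unitary maps of Lemma 5.1(b). Consider the induced map
$$H_{t+1}(N)\longrightarrow L^2(P)/H_t(P)\ \oplus\ L^2(Q)/H_t(Q).$$
Its target is finite dimensional, so it suffices to show that its kernel lies in $H_t(N)$.

Let $g$ be in the kernel. After subtracting an element of $H_t(N)$ we may assume that $g=0$ $P$-almost everywhere. For $p\in\mathcal L_t$,
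$$\int gp\,dQ=\int gp\,dP=0.$$
The first equality holds for $g\in\mathcal L_{t+1}$ because $n\ge2t+1$, and it extends to $H_{t+1}(N)$ by continuity. Thus $g$ both belongs to $H_t(Q)$ and is orthogonal to it. So $g$ vanishes $Q$-almost everywhere, and hence $N$-almost everywhere. This proves (3).

Now let $h=d(P-Q)/dN$ and $Z=\{h\ne0\}$. The measures $P$ and $Q$ agree off $Z$. Therefore
$$P(Z)=Q(Z)>0,\qquad P_Z\ne Q_Z,\qquad V_n(P_Z)=V_n(Q_Z).$$
The function $h$ is bounded and orthogonal to $\mathcal L_{t+1}$ in $L^2(N)$. By Lemma 5.2, $\mathcal Lh$ is finite dimensional. Since $\ell h=0$ almost everywhere exactly when $\ell1_Z=0$ almost everywhere, $1_Z\mathcal L$ is finite dimensional in $L^2(N)$. Taking products, so is $1_Z\mathcal L_t$.

The same then holds in $L^2(P)$, where it implies $1_ZH_t(P)=1_Z\mathcal L_t$. Consequently
$$1_ZL^2(P)=1_Z\mathcal L_t+1_ZH_t(P)^\perp$$
is finite dimensional. By Lemma 3.1, $P_Z$ is a finite submixture. It is not $n$-determined, which proves (b).

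In part (a), $c_t(Q)$ is finite, so the same argument shows that $Q_Z$ is a finite mixture. By the equality case of Lemma 5.3, it has no more components than $P_Z$. Hence $P_Z$ is not $n$-identifiable. ∎

A relation of $P_Z$ extends by zero to a relation of $P$. So the hypotheses of Theorems 4.1 and 4.3 pass to finite submixtures. Also, (1) implies $n\ge2t+1$ and (2) implies $n\ge2t+2$. By Theorem 4.5 it is enough to prove both theorems for a finite mixture $P=\sum_{\mu\in X}w_\mu\delta_\mu$.

For $S\subset X$ put
$$r(S)=\dim\operatorname{span}S,\qquad c(S)=|S|-\dim\operatorname{span}\{\mu^{\otimes t}:\mu\in S\}.$$
Then
$$c(S)\le c,\qquad\text{and}\qquad c(S)>0\ \text{ implies }\ r(S)\ge k.\tag{4}$$
For the second statement, taking marginals shows that $S$ is linearly dependent. It therefore has more than $k$ elements, any $k$ of which are independent.

*Proof of Theorem 4.1.* The case $|X|=1$ is immediate. Otherwise take a competitor with at most $|X|$ components, and work in the span of the components of both mixtures. Regard $w_\mu\mu^{\otimes n}$ as a product of two factors of order $t$ and $n-2t\ge1$ factors of order one. The hypothesis of Lemma 5.5(b) becomes
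$$2c(S)+1\le(n-2t)(r(S)-1)\qquad\text{for }|S|\ge2.$$
If $c(S)=0$, this holds because $r(S)\ge2$. If $c(S)>0$, it follows from (1) and (4). So the competitor has the same terms $w_\mu\mu^{\otimes n}$. The total mass of a term gives $w_\mu$, and its marginal then gives $\mu$. ∎

*Proof of Theorem 4.2.* As in [12, 13], we place the components on a rational curve. Put $u=k-1$, $m=tu+1+c$, $z_j=j+\frac12$ and $\omega(x)=\prod_{j=1}^u(x-z_j)$. For integers $i\ge1$ define a probability measure on $\{0,\dots,u\}$ by
$$\mu_i(\{j\})=\frac{3+(i-z_j)^{-1}}{5k},\qquad j=1,\dots,u,$$
with the remaining mass at $0$. The displayed masses lie in $(0,1/k]$.

By partial fractions, the elements of $\mathcal L$, viewed as functions of $i$, are exactly the ratios $p(i)/\omega(i)$ with $\deg p\le u$. So the elements of $\mathcal L_j$ are the ratios $p(i)/\omega(i)^j$ with $\deg p\le ju$. By polynomial interpolation, any $r$ of the measures $\mu_i^{\times j}$ span a space of dimension $\min(r,ju+1)$. Every mixture of $m$ of the $\mu_i$ is therefore $k$-independent and has $c_t=c$.

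We use the finite difference identity
$$\sum_{i=1}^r(-1)^i\binom{r-1}{i-1}p(i)=0\qquad(\deg p\le r-2).\tag{5}$$
If (1) fails, then $nu\le2m-2$. Taking $r=2m$ and shifting the variable gives
$$\sum_{i=1}^{2m}(-1)^i\binom{2m-1}{i-1}\omega(i+u)^n\,\mu_{i+u}^{\times n}=0.$$
Here $\omega(i+u)>0$, so $m$ coefficients are positive and $m$ are negative. Taking total mass shows that they sum to zero. Normalizing the positive and negative parts gives two different mixtures with $m$ components and the same $V_n$. ∎

*Proof of Theorem 4.3.* Let $E=\operatorname{span}X$. We claim that for every $\nu\in E$ with $\nu(\Omega)=1$, the tensors $\mu^{\otimes s}$ with $\mu\in X\cup\{\nu\}$ are linearly independent.

If not, they contain a circuit. Distinct signed measures of total mass one have nonproportional tensor powers, so the circuit has at least three elements. Delete one element, choosing $\nu$ if it occurs. What remains is indexed by a set $S\subset X$ with $|S|\ge2$. Apply Lemma 5.5(a) with one factor of order $t$ and $s-t\ge1$ factors of order one:
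$$|S|+1\ge2+\big(|S|-c(S)-1\big)+(s-t)(r(S)-1).$$
So $c(S)\ge(s-t)(r(S)-1)>0$. By (4), $c\ge(s-t)(k-1)$, contrary to (2). This proves the claim.

Let $Q$ be any mixing measure with $V_n(Q)=V_n(P)$. If $f\in\mathcal L_s$ vanishes on $X$, then $\int f^2dQ=\int f^2dP=0$, so $f$ vanishes $Q$-almost surely.

Choose sets $A_1,\dots,A_d$ whose evaluations form a basis of the dual of $E$. Let $\beta_1,\dots,\beta_d\in E$ be the dual basis, and put $\pi(\nu)=\sum_j\nu(A_j)\beta_j$. Then $\pi$ fixes $X$. So for each fixed $A\in\mathcal F$,
$$\nu(A)=\pi(\nu)(A)\qquad\text{for $Q$-almost every }\nu.\tag{6}$$
In the same way, $\lambda(\pi(\nu)^{\otimes s})=0$ almost surely for each linear functional $\lambda$ on $E^{\otimes s}$ that annihilates $\{\mu^{\otimes s}:\mu\in X\}$. Using a finite basis of these functionals, we see that $\pi(\nu)^{\otimes s}$ lies almost surely in the span of that set. By (6), $\pi(\nu)$ has total mass one almost surely. The claim now gives $\pi(\nu)\in X$ almost surely.

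By (6), $Q$ agrees with $\sum_{\mu\in X}Q(\pi=\mu)\delta_\mu$ on all events that depend on finitely many evaluations. The two measures are therefore equal. Since the $\mu^{\otimes s}$ with $\mu\in X$ are independent, the weights are those of $P$. ∎

*Proof of Theorem 4.4.* Keep the notation from the proof of Theorem 4.2. If (2) fails, then $su\le m-1$, so $(2s+1)u\le2m+u-2$. Identity (5) with $r=2m+u$ gives
$$\sum_{i=1}^{r}\alpha_i\mu_i^{\times(2s+1)}=0,\qquad\alpha_i=(-1)^i\binom{r-1}{i-1}\omega(i)^{2s+1}.$$
For $i\le u+1$, the sign of $\omega(i)$ is $(-1)^{u+1-i}$, so $\alpha_i$ has sign $(-1)^{u+1}$. For $i\ge u+1$, the sign of $\alpha_i$ is $(-1)^i$. Hence exactly $m$ coefficients have sign $(-1)^u$, namely those with $i=u+2,u+4,\dots,u+2m$.

Normalize these to obtain $P$, and normalize the others to obtain $Q\ne P$. Then $V_{2s+1}(P)=V_{2s+1}(Q)$, and $n\le2s+1$. ∎

We can make these examples atomless. Given $P=\sum_iw_i\delta_{\mu_i}$, let $P^\sharp$ be the law of the measure $\mu_I\times\delta_Y$ on $\Omega\times[0,1]$. Here $I$ has law $(w_i)$, and $Y$ is uniform and independent of $I$. Both $I$ and $Y$ are measurable functions of this measure. So $P^\sharp$ is atomless, it determines $P$, and $L^2(P^\sharp)$ consists of functions $h(i,y)$.

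**Lemma 6.1.** If $V_n(P)=V_n(Q)$, then $V_n(P^\sharp)=V_n(Q^\sharp)$. If $h$ is a relation of order $t\ge1$ for $P^\sharp$, then $h(\cdot,y)$ is a relation of order $t$ for $P$ for almost every $y$.

*Proof of Corollary 4.1.* For the upper bounds, apply Theorems 4.1 and 4.3 with $k=2c_t(P)+2$.

For the lower bounds, take $k=2$ and $c=0$. The proof of Theorem 4.2 gives $P\ne Q$ with the same $V_{2t}$ and $c_t(P)=c_t(Q)=0$. Theorem 4.4 gives $P\ne Q$ with the same $V_{2t+1}$ and $c_t(P)=0$. By Lemma 6.1 these properties pass to $P^\sharp$ and $Q^\sharp$. ∎

The next proof isolates a cell by a product of interpolating functions. For finitely many points this device is classical; see for instance [12, Lemma 5.2].

*Proof of Theorem 4.6.* Since $k\le m\le(k-1)s$, we have $s\ge2$. Let $V_n(Q)=V_n(P)$, and let $U:H_s(P)\to H_s(Q)$ be the unitary map of Lemma 5.1(b). Write $\mathcal B$ for the space of bounded elements of $H_1(P)$.

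For $f\in\mathcal B$ and $g\in H_j(P)$ with $j<s$, we claim that $fg\in H_{j+1}(P)$ and $U(fg)=Uf\cdot Ug$. For $g\in\mathcal L_j$, this follows by approximating $f$ from $\mathcal L$, since $g$ is bounded. For general $g$, approximate from $\mathcal L_j$. The products converge in $L^2(P)$ because $f$ is bounded, and the right sides converge in $L^1(Q)$ by Cauchy–Schwarz. By induction,
$$f_1\cdots f_s\in H_s(P),\qquad U(f_1\cdots f_s)=Uf_1\cdots Uf_s\qquad(f_i\in\mathcal B).\tag{7}$$

Fix a cell $B$ and a bounded function $g$ that vanishes off $B$. Let $S$ be the union of any $k-2$ other cells. There remain $m-k+1\le(k-1)(s-1)$ cells, which we divide into $s-1$ groups of at most $k-1$. Lemma 5.4 provides $f_1,\dots,f_s\in\mathcal B$ such that:

- $f_1=1$ on $B$ and $f_1=0$ on $S$;
- $f_2=g$ on $B$, and $f_3,\dots,f_s$ equal $1$ on $B$;
- for $i\ge2$, $f_i$ vanishes on the $(i-1)$th group.

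Then $g=f_1\cdots f_s$. Summing over cells shows that $H_s(P)$ contains every bounded function.

If $f\in\mathcal B$ vanishes on $S$, then $ff_2\cdots f_s=fg$. Applying (7) twice gives
$$Uf\cdot Ug=Uf_1\cdot U(fg).\tag{8}$$
We deduce that, for every bounded $g$ vanishing off $B$,
$$Uf\cdot Ug=0\qquad\text{whenever }f\in\mathcal B\text{ vanishes on }B.\tag{9}$$
If $f$ also vanishes on $k-2$ further cells, this is (8) with $S$ their union. Suppose instead that $f$ vanishes on $B$ and on $j<k-2$ further cells. Choose two more cells $B'$ and $B''$. Since $j+3\le k$, there is $f'\in\mathcal B$ that vanishes on $B$, on those $j$ cells and on $B'$, and that equals $f$ on $B''$. Each of $f'$ and $f-f'$ vanishes on $B$ and on $j+1$ further cells. Downward induction on $j$ proves (9).

Now let $\ell\in\mathcal L$. Choose $f\in\mathcal B$ equal to $\ell$ on $B$ and to zero on $S$. Then
$$\ell\cdot Ug=Uf\cdot Ug=Uf_1\cdot U(\ell g)=U(\ell g).$$
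The first equality is (9) for $\ell-f$, and the second is (8). The third is (9) for $f_1-1$, with $\ell g$ in place of $g$.

Summing over cells gives $U(\ell g)=\ell\,Ug$ for every bounded $g$. Starting from $U1=1$, we get $Up=p$ for every polynomial $p$. Hence $\int p\,dQ=\langle Up,U1\rangle=\int p\,dP$, and $Q=P$ by Lemma 5.1(a).

Finally, suppose $m>(k-1)s$. The proof of Theorem 4.4 with $t=1$ and $c=m-k$ gives a $k$-independent $P$ with $m$ components that is not $n$-determined. By Lemma 6.1, neither is $P^\sharp$. Use the values of $I$ as cells. Any $k$ components of $P$ form a stably independent set, and integrating that inequality over $y$ gives it for the corresponding cells of $P^\sharp$. ∎

For a probability measure $\phi$ on $\mathbb R$, let $\phi_\theta$ be its translate by $\theta$. Let $P_G$ be the law of $\phi_\theta$ when $\theta\sim G$. The smallest median of $\phi_\theta$ recovers $\theta$ measurably. We may therefore identify $L^2(P_G)$ with $L^2(G)$ and specify cells as subsets of $\mathbb R$. A relation of order one is then a function $h\in L^2(G)$ with $(hG)*\phi=0$.

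*Proof of Theorem 4.7.* Let $\phi$ and $G$ both have the Fejér density $F(x)=(1-\cos x)/(\pi x^2)$, whose Fourier transform is $(1-|\xi|)_+$. Then $P_G$ is atomless. For fixed $x_1,\dots,x_n$, the function $\theta\mapsto F(\theta)\prod_iF(x_i-\theta)$ has Fourier transform supported in $[-n-1,n+1]$. So the mixing density $F(\theta)(1+\cos((n+2)\theta))$ gives the same $V_n$, and $P_G$ is not $n$-determined.

Let the $i$th cell be the union of the intervals $[2^j,2^{j+1})$ with $j\ge0$ and $j\equiv i\pmod m$. Add $(-\infty,1)$ to the first cell.

We use Beurling's gap theorem [7, Chapter VII]. Let $0<a_1<b_1<a_2<\cdots$ satisfy $\sum_j((b_j-a_j)/a_j)^2=\infty$. The theorem says that a finite complex measure that vanishes on every $(a_j,b_j)$, and whose Fourier transform vanishes on a nonempty open interval, is zero.

If $h$ is a relation of order one, the Fourier transform of $hG$ vanishes on $(-1,1)$. If $h$ also vanishes on a cell, the theorem gives $h=0$. ∎

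The last proof uses rare large values, which are negligible in $L^q$ for $q<2$ but can correct every moment of degree at least two.

**Lemma 6.2.** Let $\pi\ll\rho$ be finitely supported probability measures on $\mathbb R^j$ with equal moments up to degree $n$. Let $g:\mathbb R^j\to\mathbb R$, $1\le q<2$ and $\varepsilon>0$. There are finitely supported probability measures $\pi'\ll\rho'$ on $\mathbb R^{j+1}$, with marginals $\pi$ and $\rho$ on the first $j$ coordinates, that have equal moments up to degree $n$ and satisfy $\|y_{j+1}-g\|_{L^q(\pi')}<\varepsilon$.

*Proof of Theorem 4.8.* Fix $n$. Start with the binomial law $\rho$ with parameters $n+1$ and $\frac12$, and let $\pi$ be $\rho$ conditioned on the even integers. By (5), their moments agree up to degree $n$.

Add coordinates in rounds. At the start of round $r\ge1$, let $S_r\subset\mathbb R^{j_r}$ be the support of the current $\pi$. Apply Lemma 6.2 once for each $x\in S_r$. Take $q=2-1/r$ and $\varepsilon=1/(r|S_r|)$, and let $g$ be the indicator that the first $j_r$ coordinates equal $x$.

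Kolmogorov's extension theorem gives measures $\pi_\infty\ne\rho_\infty$ on a product of finite subsets of $\mathbb R$, with equal moments up to degree $n$. Let $f$ depend on finitely many coordinates. For all large $r$, it is within $\|f\|_\infty/r$ of the span of the coordinates in $L^{2-1/r}(\pi_\infty)$. That span is therefore dense in $L^q(\pi_\infty)$ for every $1\le q<2$.

Choose bounds $M_j>0$ with $|y_j|\le M_j$. Define $\mu_y$ on $\{0,1,2,\dots\}$ by $\mu_y(\{j\})=2^{-j-1}(1+y_j/M_j)$ for $j\ge1$, with the remaining mass at $0$. Let $P_n\ne Q_n$ be the laws of $\mu_y$ under $\pi_\infty$ and $\rho_\infty$.

Each $\mu_y(A)$ is a uniform limit of affine functions of finitely many coordinates, so $V_n(P_n)=V_n(Q_n)$. Each $y_j$ is an element of $\mathcal L$ evaluated at $\mu_y$. By density and Hölder's inequality, no nonzero $h\in L^p(P_n)$ with $p>2$ annihilates $\mathcal L$.

Place these examples on disjoint copies of the sample space, and put $P=\sum_{n\ge1}2^{-n}P_n$. Replacing $P_n$ by $Q_n$ shows that $P$ is not $n$-determined. If $h\in L^p(P)$ with $p>2$ annihilates $\mathcal L$, testing on sets within each copy shows that $h=0$. ∎

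## 7. Identifiability and Determinedness of Location Mixtures

When the Fourier transform of the noise $\phi$ vanishes on an open set of frequencies, single observations need not identify $G$, even if $\phi$ is known. In the following two cases four observations per group identify $P_G$ among all mixing measures, so neither $\phi$ nor the location structure has to be known.

**Corollary 7.1.** Let $\phi$ be a probability measure on the circle with finitely many vanishing Fourier coefficients. Then every mixture $P_G$ of its translates is $3$-identifiable and $4$-determined.

*Proof.* Let $J$ be the set of frequencies at which the coefficients vanish. A finite signed measure $\sigma$ with $\sigma*\phi=0$ has a density that is a trigonometric polynomial with frequencies in $J$. Taking $d\sigma=h(\phi_\theta)\,dG(\theta)$ for a relation $h$ shows that $c_1(P_G)\le|J|$. No such nonzero $\sigma$ is finitely supported, so finite sets of translates are independent. Apply Corollary 4.1. ∎

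**Corollary 7.2.** Let $\phi$ be a probability measure on $\mathbb R$. Suppose that for some $b>0$ its Fourier transform is nonzero on a dense subset of $\{|\xi|\ge b\}$. Then every $P_G$ is $4$-determined.

*Proof.* Let $h$ be a relation of order one. The Fourier transform of $hG$ vanishes outside $[-b,b]$, so $hG$ has a smooth integrable density $g$. Bernstein's inequality [2, Chapter 11] gives $\|g'\|_1\le b\|g\|_1$.

Put $\delta=1/(24b)$. For $i=0,1,2,3$, let $B_i$ be the union of the intervals $[j\delta,(j+1)\delta)$ with $j\equiv i\pmod4$. These cells are translates of one another by at most $3\delta$. So the four integrals $\int_{B_i}|g|$ differ by at most $3\delta\|g'\|_1\le\|g\|_1/8$, and each is at least $\|g\|_1/8$.

The union of any three cells is therefore stably independent. Apply Theorem 4.6 with $m=4$, $k=3$ and $n=4$. ∎

The nullity in Corollary 7.2 can be infinite. Let $\psi$ be a real even Schwartz function whose Fourier transform vanishes on $[-2,2]$ and is positive elsewhere. The function $\frac12(F(x)+F(x-\pi))$ is bounded below by a positive multiple of $(1+x^2)^{-1}$, so adding a small positive multiple of $\psi$ gives a probability density $\phi$. Its Fourier transform vanishes for $1\le|\xi|\le2$ and is nonzero for $|\xi|>2$. If $G$ is Cauchy, every real Schwartz function with spectrum in $\{1\le|\xi|\le2\}$, divided by the Cauchy density, is a bounded relation.

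## 8. Discussion

### 8.1 Comparison with Completeness

If $0<c_t(P)<\infty$, then $c_{t+1}(P)<c_t(P)$, since otherwise $H_t(P)$ would be invariant under $\mathcal L$ and hence equal to $L^2(P)$. A mixing measure of finite nullity thus becomes complete at some higher order, and the complete case yields some finite group size. That route does not give the optimal size. For a mixture in Section 7 that has a nonzero relation, it gives at best six observations, where four suffice. It also does not locate the ambiguity, as Theorem 4.5 does.

### 8.2 Remaining Questions

If $P$ is $n$-determined, it has no nonzero bounded relation $h$ of order $n$, because $(1+\varepsilon h)P$ would be a competitor. Theorem 4.8 shows that the absence of bounded relations is not sufficient at any group size. We do not have a necessary and sufficient condition of this kind when all nullities are infinite. Our results concern uniqueness only, and give no rates of estimation.

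## Appendix A. Additional Proofs

*Proof of Lemma 3.1.* Finitely many distinct measures can be separated by disjoint measurable subsets of $\mathcal D$. So a mixture with $m$ components has $\dim L^2(P)=m$.

Conversely, suppose $L^2(P)$ is finite dimensional. Partition $\mathcal D$ into as many sets of positive measure as possible. On each part $B$, every evaluation $\mu(A)$ is almost surely constant. The constant is $\mu_B(A)$, where $\mu_B=\int\mu\,dP_B(\mu)\in\mathcal D$. Thus $P_B$ and $\delta_{\mu_B}$ agree on events that depend on finitely many evaluations, and so are equal. Hence $P$ is a finite mixture.

For the last statement, put $s=\lfloor n/2\rfloor$. By Lemma 5.1(b),
$$\dim L^2(Q)=\dim H_s(P)+c_s(Q)=m-c_s(P)+c_s(Q).$$
Now apply the first statement to $Q$. ∎

*Proof of Lemma 5.1.* The polynomials form an algebra of bounded functions that contains the constants and generates the $\sigma$-algebra. Density follows from the functional monotone class theorem. If $P$ and $Q$ agree on polynomials, the bounded function $d(P-Q)/d(P+Q)$ is orthogonal to all of them in $L^2(P+Q)$, so it vanishes.

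For (b), if $f\in\mathcal L_s$ then $f^2\in\mathcal L_{2s}$. So $f$ has the same norm in $L^2(P)$ and $L^2(Q)$, and we can extend by continuity. ∎

*Proof of Lemma 5.3.* Put $a=P(Z)$. Let $E$ be the closure of $\{(f,f,f):f\in\mathcal L_s\}$ in
$$L^2(P|_{Z^c})\oplus L^2(aP_Z)\oplus L^2(aQ').$$
The last two coordinates of an element of $E$ have equal norms. So the map that deletes either one is bounded below on $E$. In particular it is injective on $E$ and takes $E$ to a closed subspace.

Deleting the third coordinate is a surjection onto $L^2(P)$ with kernel of dimension $l$, and it takes $E$ onto $H_s(P)$. Hence $\operatorname{codim}E=c_s(P)+l$.

Deleting the second coordinate is a surjection onto $L^2(P|_{Z^c})\oplus L^2(aQ')$ with kernel of dimension $m$. The map $f\mapsto(f,f)$ embeds $L^2(Q)$ isometrically in this space, and it is onto if $Q'(Z)=1$. The image of $E$ is the embedded copy of $H_s(Q)$. Hence $\operatorname{codim}E\ge c_s(Q)+m$, with equality if $Q'(Z)=1$. ∎

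*Proof of Lemma 5.4.* Let $g$ be bounded. As $h$ ranges over $H_1(P)^\perp$, stable independence makes
$$h|_{A^c}\longmapsto-\int_Agh\,dP$$
a well defined bounded functional on a subspace of $L^1(P|_{A^c})$. By the Hahn–Banach theorem it is integration against a bounded function $g'$ on $A^c$. The function equal to $g$ on $A$ and to $g'$ on $A^c$ is bounded and orthogonal to $H_1(P)^\perp$. ∎

*Proof of Lemma 6.1.* After reordering coordinates, $V_n(P^\sharp)$ is the product of $V_n(P)$ and the law of $(Y,\dots,Y)$. This proves the first statement.

Let $h$ be a relation of order $t$ for $P^\sharp$, and let $J\subset[0,1]$ be a Borel set. Restrict the first $[0,1]$-coordinate to $J$ and take the marginal on $\Omega^t$. This gives
$$\sum_iw_i\Big(\int_Jh(i,y)\,dy\Big)\mu_i^{\times t}=0.$$
So every integral $\int_Jh(\cdot,y)\,dy$ lies in the space of relations of $P$, which is a subspace of $\mathbb R^m$. Testing against a basis of its orthogonal complement shows that $h(\cdot,y)$ lies in it for almost every $y$. ∎

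*Proof of Lemma 6.2.* Put $v=d\pi/d\rho$ and $\tilde g=2gv-g$. Choose $\gamma\in(q,2)$, let $M$ be large, and put $\eta=M^{-\gamma}$. Given $y\in\mathbb R^j$, let the new coordinate have law
$$(1-\eta)\delta_{g(y)}+\eta\sum_{z=0}^n\frac{1}{n+1}\delta_{Mz}\qquad\text{under }\pi',$$
$$\frac{1-\eta}2\big(\delta_{g(y)}+\delta_{\tilde g(y)}\big)+\eta\sum_{z=0}^n\Big(\frac1{n+1}+e_y(z)\Big)\delta_{Mz}\qquad\text{under }\rho'.$$
Here $e_y$ is the unique solution of the Vandermonde system consisting of $\sum_ze_y(z)=0$ and
$$\sum_ze_y(z)z^a=\frac{1-\eta}{\eta M^a}\Big(g(y)^av(y)-\frac{g(y)^a+\tilde g(y)^a}2\Big),\qquad a=1,\dots,n.$$
The right side is zero for $a=1$. For $a\ge2$ it is $O(M^{\gamma-2})$, uniformly on the finite support of $\rho$. So for large $M$ all the weights are positive, and $\pi'\ll\rho'$. Moreover,
$$\int|y_{j+1}-g|^q\,d\pi'=O(M^{q-\gamma})\longrightarrow0.$$

For $1\le a\le n$, put $\kappa_a=\eta M^a\sum_zz^a/(n+1)$. The conditional $a$th moment of the new coordinate is $(1-\eta)g^a+\kappa_a$ under $\pi'$, and $(1-\eta)g^av+\kappa_a$ under $\rho'$. Multiply by a monomial in $y$ of degree at most $n-a$ and integrate. The results agree, because $v\rho=\pi$ and because $\pi$ and $\rho$ have equal moments. Moments that do not involve the new coordinate agree by hypothesis. ∎
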